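# Density-Based Clustering by Synchronization: A Critical Dimension for Stochastic Approximation Mean-Shift with Shared Subsamples

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic approximation mean-shift uses decreasing gains to suppress the noise of subsampling. We show that this noise can itself form the clusters. We study the recursion in which all trajectories receive the same subsamples, of fixed size, while the gain and the denominator stay constant during the run. The data are i.i.d. from a smooth density on $\mathbb R^p$, and the kernel profile is smooth, convex and exponentially decaying. The bandwidth has order $n^{-a}$ with $0<a<1/(p+2)$, and the gain vanishes slowly with $n$.

If $p\le4$, trajectories started well inside a modal region collapse onto one moving point, whether the density peaks at a point, along a ridge or on a plateau. If $p\ge5$, they do not collapse within any polynomial number of iterations. For compactly supported kernels, a coordinated unequal-probability design with the same mean field restores the collapse in every dimension. In the collapsing cases we find the exact exponent of the number of iterations needed, and we prove that the clustering is consistent whenever the modal regions carry all the mass. This covers flat-topped densities for which the standard mean-shift is inconsistent.

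**Keywords:** Common random numbers; Lyapunov exponent; Modal sets; Unequal-probability sampling

## 1. INTRODUCTION

Density-based clustering assigns two observations to the same group when they lie under the same peak of a density (Hartigan 1975). Mean-shift does so by moving each observation uphill on a kernel estimate and grouping those that reach the same place (Fukunaga and Hostetler 1975, Comaniciu and Meer 2002).

The method has two weaknesses. The first is its quadratic cost per iteration. Hyrien and Baran (2016) addressed it with the stochastic approximation mean-shift (SAMS), which computes each move from a small subsample and lets the gain decrease to zero. They set aside recursions that retain the sampling noise, because the iterates would not converge.

The second weakness appears when a peak is a ridge or a plateau. The kernel estimate then has many accidental modes, which break the cluster apart. The consistency theory of mean-shift excludes this case by assuming isolated or nondegenerate modes (Azizyan et al. 2015, Arias-Castro et al. 2016, Arias-Castro and Qiao 2022). Methods designed for it rely on neighborhood graphs (Jiang and Kpotufe 2017, Jiang et al. 2018).

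This paper shows that the noise introduced to cure the first weakness can cure the second. Clustering requires only that trajectories from one cluster approach *each other*. We therefore give every trajectory the same subsamples and keep the gain constant. Under the smoothness and tuning assumptions of section 2.4, equal-probability subsampling then collapses each cluster if and only if $p\le4$. This threshold is the same for all admissible kernels, including the Gaussian. For compactly supported kernels, a change of sampling design removes it.

The closest earlier work is on stochastic flows. Le Jan (1985) and Baxendale and Harris (1986) found that the top Lyapunov exponent of an isotropic Brownian flow of gradient type is proportional to $p-4$. The second-order term in our Lemma 3 is their formula. It vanishes when $p=4$, where we show that the convexity of the profile decides the sign. Powers of the distance between two trajectories are classical Lyapunov functions (Baxendale and Stroock 1988), and Flandoli et al. (2017) give general criteria for synchronization by noise. Those results concern a fixed flow over infinite time. Here the flow is driven by a finite sample, its range shrinks with $n$, and each cluster must collapse before its trajectories escape.

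Section 2 defines the algorithm and states the synchronization theorems. Section 3 applies them to clustering, and section 4 discusses their scope. All proofs are in the Appendix.

## 2. DENSITY-BASED CLUSTERING WITH SHARED SUBSAMPLES

### 2.1 Preliminaries

Let $y_1,\dots,y_n$ be i.i.d. with density $f$ on $\mathbb R^p$, where $p$ is fixed. Let $K$ be a kernel profile, scaled so that $G=-K'$ satisfies $G(0)=1$. Up to a constant factor, the kernel estimate with bandwidth $h$ is
$$\hat f(x)=\frac1{nh^p}\sum_{i=1}^nK(|y_i-x|^2/h^2).$$
The standard mean-shift replaces $x$ by the average of the $y_i$ with weights $G(|y_i-x|^2/h^2)$.

A *leaf* is a connected component $S$ of $\{f>t\}$, for some $t>0$, such that $S\cap\{f>s\}$ is connected or empty for every $s>t$. The set $M$ of maximizers of $f$ in $S$ is a *modal set*. The *modal region* of $M$ consists of the points whose ascent line $\dot x=\nabla f(x)$ enters some leaf with modal set $M$.

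Leaves with the same modal set are nested, and other leaves are disjoint. Modal regions are therefore disjoint open sets. We call $f$ *regular* if they have total probability one.

### 2.2 The algorithm

At iteration $k$, draw $Y_{k1},\dots,Y_{km}$ independently and uniformly from the data. Write $G_{kj}(x)=G(|Y_{kj}-x|^2/h^2)$, and let $\gamma>0$ be the gain. The *equal-probability design* is
$$x_k=x_{k-1}+\gamma\sum_{j=1}^mG_{kj}(x_{k-1})\,(Y_{kj}-x_{k-1}).\tag{1}$$
The *coordinated design* also draws independent uniform marks $\omega_{kj}\in(0,1)$, and sets
$$x_k=x_{k-1}+\gamma\sum_{j=1}^m\mathbf 1\{\omega_{kj}\le G_{kj}(x_{k-1})\}\,(Y_{kj}-x_{k-1}).\tag{2}$$

**The shared-subsample algorithm**

- Step 1. Start one trajectory at each observation.
- Step 2. For $k=1,\dots,N$, update all trajectories by (1), or all by (2), using the same $Y_{kj}$ and $\omega_{kj}$.
- Step 3. Link end points that are less than $n^{-2}$ apart. The groups are the connected components.
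- Step 4 (optional). Run any number of standard mean-shift iterations from one end point of each group, and merge groups as in Step 3.

### 2.3 Connection with SAMS

Equation (1) is the SAMS recursion with a common bandwidth, a constant gain, and a denominator that is frozen and absorbed into $\gamma$. Equation (2) retains a sampled observation with probability equal to its kernel weight, so that the Horvitz–Thompson weight cancels the kernel. Sharing the marks is the permanent random number device of survey sampling (Brewer et al. 1972).

Both designs have the same mean increment, a positive multiple of $\nabla\hat f$. Sharing does not change the law of any single trajectory.

### 2.4 Convergence of the algorithm

We assume throughout:

- (A.1) $f$ has bounded continuous derivatives up to order $\max(p,3)$.
- (A.2) $G:[0,\infty)\to[0,1]$ is nonincreasing and twice continuously differentiable, and $G,G',G''$ are $O(e^{-cs})$ as $s\to\infty$, for some $c>0$. For design (2), $G$ has compact support.
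- (A.3) The subsample size $m$ is fixed, $h\asymp n^{-a}$ with $0<a<1/(p+2)$, and $N\le n^A$ for a fixed $A$. The gain satisfies $\gamma=n^{-o(1)}$ and $\gamma\log n\to0$.

For example, $\gamma=(\log n)^{-2}$ is admissible. Put $q=p+\max(p,2)$.

**Theorem 1**—*Use design (1) with $p\le4$, or design (2) with any $p$. Assume that $N\ge h^{-q-\delta}$ for some $\delta>0$. Let $Q$ be a compact subset of the modal region of $M$. Then there are $c>0$ and a compact subset $Q'$ of a leaf with modal set $M$ such that, with probability tending to one, the end points of all trajectories started in $Q$ lie in $Q'$ and within $\exp(-n^c)$ of one another.*

Neither the restriction on $p$ nor the exponent $q$ can be improved.

**Theorem 2**—*(a) Under design (1) with $p\ge5$, the proportion of pairs of observations whose end points are within $\gamma^3$ of each other tends to zero in probability.*

*(b) Under either design and for any $p$, if $N\le h^{-q+\delta}$ for some $\delta>0$, the proportion of pairs whose end points are within $h$ tends to zero in probability.*

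The distance $\gamma^3=n^{-o(1)}$ in (a) is far larger than the bandwidth.

The threshold comes from a competition. Under (1), an observation compresses space in the directions perpendicular to its pull, and stretches it along the pull in the outer part of its window. These effects cancel to first order in $\gamma$. The second-order balance has the sign of $p-4$, and in dimension four the third-order term favors compression. Under (2), two trajectories that retain the same observations can only move closer, whatever the dimension.

### 2.5 Details about implementing the algorithm

None of the tuning conditions depends on $f$. Step 2 uses $mnN$ kernel evaluations, and $N=n^{aq+\delta}$ suffices for any $\delta>0$. By taking $a$ small, this count can be made $O(n^{1+\delta})$ for any $\delta>0$.

The rule $a=1/(p+4)$ suggested by Hyrien and Baran (2016) gives $aq=3/5$, $2/3$ and $6/7$ for $p=1,2,3$. In these dimensions, Step 2 asymptotically needs fewer kernel evaluations than one iteration of the standard mean-shift.

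## 3. EXAMPLES AND APPLICATIONS

### 3.1 Consistency for clusters of arbitrary shape

Morse densities are regular, and their modal regions agree with the usual basins of attraction up to null sets (see Arias-Castro and Qiao 2022, Lemma 2.2). Densities whose upper level sets are all connected are also regular. Examples are the shell $f\propto\exp\{-(|x|^2-1)^2\}$ with $p\ge2$, and any *flat-topped* density, by which we mean a radially nonincreasing density that is constant on the unit ball.

Call a procedure *consistent* for $f$ if the proportion of pairs for which "same group" and "same modal region" disagree tends to zero in probability.

**Theorem 3**—*(a) Under the conditions of Theorem 1, the algorithm is consistent for every regular density, with or without Step 4.*

*(b) For a flat-topped density, the standard mean-shift (Step 4 with $N=0$) is inconsistent in every dimension. If $p\ge5$, so is the algorithm with design (1), for every $N$ allowed by (A.3), with or without Step 4.*

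Thus, under (A.1)–(A.3) and with enough iterations, design (1) is consistent for all regular densities exactly when $p\le4$.

### 3.2 Comparison with alternative approaches

The convergence theorem of Hyrien and Baran (2016) concerns the approach of one trajectory to the critical set of $\hat f$. Theorem 3 identifies the partition itself, and shows that reproducing the mean-shift partition is sometimes the wrong goal.

The stochastic mean-shift studied by Trigano et al. (2026) is a blurring scheme, in which the data themselves move. It stabilizes into groups for a fixed sample. Here the data stay fixed, and the groups are matched to population clusters.

## 4. DISCUSSION

The two designs have the same mean field, yet for $p\ge5$ only one of them recovers a flat-topped cluster. The mean field alone therefore does not determine the output of a stochastic clustering algorithm. The joint law of the trajectories matters, and the sampling design controls it.

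Our results are asymptotic in $n$ for fixed $p$, and we report no simulations. They do not cover the running denominator of SAMS, variable bandwidths, growing subsamples, or data on a submanifold. Theorem 2(a) concerns pairwise distances, and does not prevent a graph-based method from linking the dispersed end points.

## APPENDIX: PROOFS OF THEOREMS 1–3

Constants $c,C>0$ do not depend on $n$, which is taken large. Define
$$v(u)=G(|u|^2)u,\qquad P_x\varphi=\frac1{nh^p}\sum_{i=1}^n\varphi\Big(\frac{y_i-x}h\Big),\qquad \mu_1=\int G(|u|^2)u_1^2\,du.$$
Let $\mu_2=\int G(|u|^2)^2u_1^2\,du$ under (1), and $\mu_2=\mu_1$ under (2).

### Lemma 1

*There is $c_0\in(0,a)$ such that, with $\varepsilon=n^{-c_0}$ and probability tending to one, the following hold for all $x$ in a given bounded set:*

*(i) $|P_x\varphi-f(x)\int\varphi|\le\varepsilon$ for all Lipschitz $\varphi$ with $|\varphi(u)|+|\nabla\varphi(u)|\le e^{-|u|}$;*

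*(ii) $|P_xv-h\mu_1\nabla f(x)|\le h\varepsilon$.*

**Proof of Lemma 1.** Take $s=n^{-c}$ with $c$ so small that $nh^ps^{p+2}$ grows like a power of $n$. Partition space into cubes of side $sh$. By Bernstein's inequality and a union bound, each cube within distance one of the set has empirical mass $(sh)^p\{f(\text{center})+O(s)\}$. Summing over these cubes gives (i) with error $O(s+h)$. The other observations contribute $O(h^{-p}e^{-1/h})$.

For (ii), the expectation of $P_xv$ is $h\mu_1\nabla f(x)+O(h^2)$. Bernstein's inequality on a polynomially fine grid bounds the fluctuation by $Ch\{\log n/(nh^{p+2})\}^{1/2}$. ∎

Until Lemma 6, we condition on data satisfying Lemma 1 on a large ball. For two current positions $x,x'$, let $\xi,\xi'$ be their next increments, and put
$$z=(x-x')/h,\qquad r=|z|,\qquad e=z/r,\qquad \zeta=(\xi-\xi')/h.$$
Let $\mathbf E$ denote expectation over one iteration, divided by $mh^p$. Define
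$$\mathcal L\varphi=\mathbf E\{\varphi(x+\xi,x'+\xi')-\varphi(x,x')\}.$$
Lemma 1 gives
$$\begin{aligned}&|\xi|\le C\gamma h,&&\mathbf E\xi=\gamma h^2\{\mu_1\nabla f(x)+O(\varepsilon)\},\\&\mathbf E\xi\xi^\top=\gamma^2h^2\{\mu_2f(x)I+O(\varepsilon)\},\qquad&&\mathbf E|\xi||\xi'|\le C\gamma^2h^2(e^{-r}+\varepsilon).\end{aligned}\tag{3}$$
Here products involving two different draws contribute $O(h^p)$ inside the brackets. The last bound uses $|u|+|u+z|\ge r$.

Set $\theta=\gamma\mu_2/(2\mu_1)$ and $\mathcal D=\nabla f\cdot\nabla+\theta f\Delta$. For a function of one position, Taylor's formula yields
$$\mathcal L\varphi=\mu_1\gamma h^2\{\mathcal D\varphi+O(\varepsilon\|\varphi\|_{C^3})\},\tag{4}$$
where the norm is taken within distance $C\gamma h$ of the current state. For a function of both positions, (4) holds with $\mathcal D_x+\mathcal D_{x'}$ whenever $e^{-r}\le\varepsilon$. Write $\eta=m\mu_1\gamma h^{p+2}$.

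### Lemma 2

*Each of the following fails with probability at most $e^{-c/\gamma}$, uniformly in the starting point.*

*(a) Given $0<t<t'$, a trajectory started in $\{f\ge t'\}$ stays in $\{f\ge t\}$ for $n^A$ iterations.*

*(b) Given $T,d>0$, a trajectory started in a given compact subset of $\{f>0\}$ stays within $d$ of its ascent line, evaluated at time $k\eta$, for all $k\le\lceil T/\eta\rceil$.*

**Proof of Lemma 2.** (a) The critical values of $f$ in $[t,t']$ form a compact set, which is null by Sard's theorem. Choose an interval $[t_1,t_2]\subset(t,t')$ that avoids them. Put $V=\exp\{b(t_2-f)/\gamma\}$ with $b>0$ a small constant.

Where $t_1\le f\le t_2$, the gradient is bounded away from zero, so (3) gives $\mathcal LV\le h^2(-cb+Cb^2)V\le0$. Where $f>t_2$, the next value of $V$ is at most 2. Stopped when $f$ first falls below $t_1$, $V$ thus has expectation at most $1+2k$ after $k$ iterations. The probability of stopping by time $n^A$ is at most $(1+2n^A)e^{-b(t_2-t_1)/\gamma}$. This suffices because $\gamma\log n\to0$.

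(b) By (3), each increment is $\eta\{\nabla f+O(\varepsilon)\}$ plus a martingale difference bounded by $C\gamma h$. The conditional variances sum to at most $C\gamma$.

Freedman's (1975) inequality states that a martingale with increments bounded by $b$ and total conditional variance at most $\Sigma$ reaches level $l$ with probability at most $\exp\{-l^2/(2\Sigma+2bl)\}$. Apply it to each coordinate, stopped on leaving a large ball, and then use Gronwall's inequality. ∎

### Lemma 3

*For a unit vector $e$, let $\lambda=\int\log|e-\gamma Dv(u)e|\,du$. For small $\gamma$, we have $\lambda\le-c\gamma^3$ if $p\le4$, and $\lambda\ge c\gamma^2$ if $p\ge5$.*

**Proof of Lemma 3.** The matrix $I-\gamma Dv(u)$ has eigenvalue $s=1-\gamma G(|u|^2)$ on $u^\perp$ and eigenvalue $s(1+w)$ along $u$, where
$$w=u\cdot\nabla\log s=\frac{-2\gamma|u|^2G'(|u|^2)}{1-\gamma G(|u|^2)}\ge0.$$
Since $\int\operatorname{div}(u\log s)\,du=0$, we have $\int\log s=-p^{-1}\int w$.

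Let $X$ be the squared first coordinate of a uniform point on the unit sphere. Averaging over the direction of $u$ gives the exact formula
$$\lambda=\int\Psi(w(u))\,du,\qquad\Psi(w)=\tfrac12E\log\{1+(2w+w^2)X\}-\frac wp.$$
The first three moments of $X$ are $1/p$, $3/\{p(p+2)\}$ and $15/\{p(p+2)(p+4)\}$. Hence
$$\Psi(w)=\frac{p-4}{2p(p+2)}\,w^2+\frac{8-3p}{p(p+2)(p+4)}\,w^3+O(w^4).$$
For $p=4$ this is $-w^3/48+O(w^4)$. Finally, $\sup w\le C\gamma$, and $\int w^j\asymp\gamma^j$ for $j=2,3,4$ because $G'\le0$ and $G'\not\equiv0$. ∎

### Lemma 4

*Fix $t>0$, and let $x\ne x'$ lie in $\{f\ge t\}$.*

*(a) Let $\beta>0$ with $\beta\ne p-2$. There is $R\ge4$ such that, for $R\le r\le5\gamma^2/h$, $\mathcal Lr^{-\beta}$ has the sign of $\beta+2-p$ and modulus at least $c\gamma^2r^{-\beta-2}$. For $r\ge\gamma^2/h$, its modulus is at most $C\gamma^2(h/\gamma^2)^{\beta+2}$.*

*(b) Given $R$, there is $\beta_1>0$ such that $\mathcal Lr^{-\beta_1}\ge c\gamma^2r^{-\beta_1}$ for $r_0\le r\le R$. Here $r_0=\gamma^2$ under (1), and $r_0=B\gamma$ under (2), with $B$ a large constant. Under (1), also $\mathcal Lr^2\ge c\gamma^2r^2$ for $r\le R$.*

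*(c) Under (1) with $p\le4$, put $\phi_0(r)=r^{\gamma^2}$. Under (2), put $\phi_0(r)=1-e^{-\Lambda r/\gamma}$, with $\Lambda$ a large constant. Then $\mathcal L\phi_0\le-c\gamma^5\phi_0$ for $r\le r_0$.*

*(d) Under (1) with $p\ge5$, there are constants $\alpha,r_1\in(0,1)$ such that $\mathcal Lr^{-\alpha}\le-c\gamma^2r^{-\alpha}$ for $r\le r_1$.*

**Proof of Lemma 4.** (a) For $r\ge1$, (3) and Taylor's formula give
$$\mathcal Lr^{-\beta}=\gamma^2r^{-\beta-2}\Big[\tfrac12\mu_2\{f(x)+f(x')\}\beta(\beta+2-p)+O\Big(\varepsilon+e^{-r}+\frac\gamma r+\frac{hr}\gamma\Big)\Big].$$
Both claims follow.

(b) Let $r\le R$. A draw at $x+hu$ changes $z$ by $\gamma\{v(u)-v(u+z)\}$ under (1), and by this amount on average under (2). This function of $u$ has integral zero. It and its gradient are $O(\gamma re^{-|u|})$. Lemma 1 therefore gives $|\mathbf E\zeta|\le C\gamma\varepsilon r$.

Under (1), $|\zeta|\le C\gamma r$ and $\mathbf E|\zeta|^2\le C\gamma^2r^2$. The quantity
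$$r^{-2}\int[e\cdot\{v(u)-v(u+z)\}]^2\,du$$
is continuous in $r$. It is positive because $e\cdot v$ is not periodic, and it tends to $\int(\partial_1v_1)^2>0$ as $r\to0$. By Lemma 1, $\mathbf E(e\cdot\zeta)^2\ge c\gamma^2r^2$. Cross terms between draws are squares of means and can only add to this bound.

Under (2), a draw retained by both trajectories changes $z$ by $-\gamma z$, and a draw retained by just one changes it by $O(\gamma)$. The latter has probability $O(rh^p)$. Thus $|\zeta|\le C\gamma$ and $\mathbf E|\zeta|^2\le C\gamma^2r$. The quantity
$$r^{-1}\int\{G(|u|^2)-G(|u+z|^2)\}_+(e\cdot u)^2\,du$$
is also continuous and positive, with a positive limit at zero. Hence $\mathbf E(e\cdot\zeta)^2\ge c\gamma^2r$.

In both designs, $\Sigma=\mathbf E|\zeta|^2$ satisfies $\Sigma\ge c\gamma^2r^2$ and $\mathbf E(e\cdot\zeta)^2\ge c_1\Sigma$, with $c_1$ independent of $B$. If $|\zeta|\le\kappa r$ with $\kappa\le1/2$, then
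$$\mathcal Lr^{-\beta}\ge\beta r^{-\beta-2}\big[\tfrac12\{(\beta+2)c_1-1\}\Sigma-C_\beta\kappa\Sigma-C\gamma\varepsilon r^2\big].$$
Choose $\beta_1$ with $(\beta_1+2)c_1\ge3$. For $r\ge r_0$ we can take $\kappa=C\gamma$ under (1) and $\kappa=C/B$ under (2). This proves the first claim. The second follows from $\mathcal Lr^2=2z\cdot\mathbf E\zeta+\Sigma$.

(c), (d) Consider first design (1) with $r\le1$, and put $\Xi=\log(|z+\zeta|/r)$. A single draw would contribute $\log|e+g_z(u)|$, where $g_z(u)=\gamma\{v(u)-v(u+z)\}/r$.

Put $g_0(u)=-\gamma Dv(u)e$. Both $g_z$ and $g_0$ have integral zero and size $O(\gamma e^{-|u|})$, and they differ by $O(\gamma re^{-|u|})$. The map $g\mapsto\log|e+g|-e\cdot g$ has gradient $O(|g|)$. Therefore
$$\int\log|e+g_z(u)|\,du=\lambda+O(\gamma^2r).$$
The difference between $\Xi$ and the sum of the $m$ single contributions is $O(\gamma^2\sum_{i\ne j}e^{-|u_i|-|u_j|})$. Lemma 1 now gives $\mathbf E\Xi=f(x)\lambda+O(\gamma^2r+\varepsilon)$ and $\mathbf E\Xi^2\le C\gamma^2$. For $|b|\le1$, it follows that
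$$r^{-b}\mathcal Lr^b=\mathbf E(e^{b\Xi}-1)\le bf(x)\lambda+C|b|(\gamma^2r+\varepsilon)+Cb^2\gamma^2.$$
By Lemma 3, taking $b=\gamma^2$ proves (c). Taking $b=-\alpha$, with $\alpha$ and $r_1$ small, proves (d).

For design (2) we use a coupling idea that goes back to Doeblin and Fortet (1937). Let $r\le B\gamma$. With probability at least $ch^p$, both trajectories retain the same nonempty set of draws. Then $r$ is multiplied by at most $1-\gamma$, and $\phi_0$ falls by at least $\Lambda re^{-\Lambda r/\gamma}$. They retain different sets with probability at most $Crh^p$, and then $\phi_0$ rises by at most $e^{-\Lambda r/\gamma}$. For large $\Lambda$,
$$\mathcal L\phi_0\le-(c\Lambda-C)\,re^{-\Lambda r/\gamma}\le-c\gamma\phi_0.\qquad∎$$

### Lemma 5

*Let $S$ be a leaf and $O=\{(x,x')\in S\times S:|x-x'|>\gamma^2\}$. There is a function $U\ge0$ on $O$ with $(\mathcal D_x+\mathcal D_{x'})U=-1$. At distance at least $\gamma^2$ from $\partial O$, $U$ and its derivatives up to order three are bounded by some $U^*\le\gamma^{-C}$.*

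**Proof of Lemma 5.** The operator is symmetric for the weight $\pi=\{f(x)f(x')\}^{1/\theta-1}$. Its Dirichlet form is
$$\theta\int\{f(x)|\nabla_x\varphi|^2+f(x')|\nabla_{x'}\varphi|^2\}\,\pi.$$
We bound its lowest Dirichlet eigenvalue by a path argument, as in Holley et al. (1989).

Extend $\varphi\in C_c^\infty(O)$ by zero. Partition $\mathbb R^{2p}$ into cubes of side $\gamma^2/(10p)$. The number $N_0$ of cubes meeting $S\times S$ is $O(\gamma^{-4p})$. On the triple of each such cube, $\pi$ varies by a bounded factor.

Fix a maximizer $x^*$ of $f$ in $S$. Since $S$ is a leaf, any $x\in S$ can be joined to $x^*$ inside $S\cap\{f>f(x)-\theta\}$. Move first $x$ and then $x'$ in this way. Each cube $H$ meeting $S\times S$ is thereby joined to a cube containing $(x^*,x^*)$ by a chain of at most $N_0$ distinct touching cubes, on which $\pi\ge c\sup_H\pi$.

The function $\varphi$ vanishes on the last cube. The Poincaré inequality on tripled cubes and the Cauchy–Schwarz inequality give $\int_H\varphi^2\pi\le CN_0\int|\nabla\varphi|^2\pi$. Summing over $H$ shows that the lowest eigenvalue is at least $\gamma^{C_1}$, for some constant $C_1$.

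Let $T_s$ be the Dirichlet semigroup. We have $0\le T_s1\le1$ and $\sup_O\pi/\inf_O\pi\le e^{C/\gamma}$. With respect to Lebesgue measure,
$$\|T_s1\|_2\le C\min\{1,\exp(C/\gamma-s\gamma^{C_1})\}.$$
Hence $U=\int_0^\infty T_s1\,ds$ is a nonnegative weak solution with $\|U\|_2\le\gamma^{-C}$.

Rescale a ball of radius $\gamma^2$ to the unit ball, and multiply the equation by $\gamma^4/\theta$. It becomes uniformly elliptic, with coefficients and right side bounded in $C^2$. For such equations, the $C^3$ norm on the half ball is at most $C$ times one plus the $L^2$ norm on the ball (Gilbarg and Trudinger 2001, chapters 6 and 8). Scaling back costs only powers of $\gamma$. ∎

### Joining the estimates

If $W=\varphi$ at the current state and $W\le\varphi$ at every state reachable in one iteration, then $\mathcal LW\le\mathcal L\varphi$.

We apply this to continuous functions of $r$ made of three pieces. At each junction $s$, we require that the derivative of the outer piece be at most that of the inner piece throughout $[s/2,2s]$. On that interval the function is then the minimum of the two pieces. In our applications, an iteration that crosses $s$ ends in $[s/2,2s]$. The function therefore inherits the bound on $\mathcal L$ from whichever piece is in force.

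### Proof of Theorem 1

By compactness, there are a time $T$ and a leaf $S$ with modal set $M$ such that the ascent flow at time $T$ maps $Q$ into $S$. Say $S$ is a component of $\{f>t_0\}$. Choose $t_0<t<t'$ so that a neighborhood of this image lies in $S\cap\{f\ge t'\}$. Put $Q'=S\cap\{f\ge t\}$ and $k_0=\lceil T/\eta\rceil=o(N)$.

Steps are too short to pass from $Q'$ to another component. By Lemma 2, outside an event of probability $2ne^{-c/\gamma}=o(1)$, all trajectories started in $Q$ lie in $Q'$ from iteration $k_0$ to iteration $N$.

Put $\beta_2=\max(p-2,0)+\delta/4$. Take $R$ from Lemma 4(a) for this exponent, and then $\beta_1$ and $r_0$ from Lemma 4(b). Define a continuous increasing function by
$$\phi(r)=\begin{cases}\phi_0(r),&r\le r_0,\\a_1-b_1r^{-\beta_1},&r_0\le r\le R,\\a_2-b_2r^{-\beta_2},&r\ge R.\end{cases}$$
Choose $b_1$, and then $b_2$, as large as the junction conditions allow. Both are at least a fixed power of $\gamma$. Concavity of $\phi_0$ gives $\beta_1b_1r_0^{-\beta_1}\le r_0\phi_0'(r_0)\le1$, and $b_2\le Cb_1$. Hence $\phi\le C$. By Lemma 4(a)–(c),
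$$\mathcal L\phi\le-\gamma^Ch^{\beta_2+2}\phi\qquad(r\le5\gamma^2/h).\tag{5}$$

With $U$ from Lemma 5, put
$$\tilde U=\phi(4\gamma^2/h)+bU,\qquad b=\frac{\phi(5\gamma^2/h)-\phi(4\gamma^2/h)}{U^*}\ge\gamma^Ch^{\beta_2}.$$
On $Q'\times Q'$, equation (4) gives
$$\mathcal L\tilde U\le-\tfrac12b\mu_1\gamma h^2\qquad(r\ge4\gamma^2/h),\tag{6}$$
because $\varepsilon U^*\to0$.

Define $W=\phi$ for $r\le4\gamma^2/h$, and $W=\min(\phi,\tilde U)$ otherwise. Then $W\le\phi\le C$ everywhere, and $W\le\tilde U$ on $O$. On $Q'\times Q'$, we have $W=\tilde U$ once $r\ge5\gamma^2/h$. At every state in $Q'\times Q'$, one of (5) and (6) therefore applies, and
$$\mathcal LW\le-\gamma^Ch^{\beta_2+2}W.$$

Since $p+\beta_2+2=q+\delta/4$, each iteration from $Q'\times Q'$ multiplies the expected value of $W$ by at most $1-h^{q+\delta/2}$. For a given pair, the expectation of $W$ at iteration $N$, restricted to the event that both trajectories stayed in $Q'$ from $k_0$ on, is at most $C\exp(-h^{-\delta/2}/2)$.

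Finally, $W\ge\min(r,r_0)$. Apply Markov's inequality at the level $\exp(-h^{-\delta/4})$, and take a union bound over the at most $n^2$ pairs. ∎

### Proof of Theorem 2

Fix $t>0$. It suffices to treat pairs that start in $\{f\ge2t\}$ at distance at least $\gamma^2$, since the limiting proportion of the other pairs vanishes as $t\to0$. By Lemma 2(a), we may discard the event that either trajectory leaves $\{f\ge t\}$. Expectations below are restricted to paths that have not yet left.

(a) Take $R$ from Lemma 4(a) with $\beta=1<p-2$. Let $\psi$ equal $r^{-\alpha}+a_0$ on $(0,r_1]$, $a_1-b_1r^2$ on $[r_1,R]$, and $b_2/r$ on $[R,\infty)$. Choose the constant $b_1$, and then $b_2$, large enough to meet the junction conditions. Choose $a_1$ and $a_0$ for continuity.

Then $\psi$ is positive and decreasing. Lemma 4(a), (b) and (d) give $\mathcal L\psi\le-c\gamma^2\psi/(1+r^2)$ for $r\le\gamma^2/h$. Together with the last claim of Lemma 4(a), this yields, for all $r$,
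$$\mathcal L\psi\le-\kappa\,(\psi-Ch/\gamma^2),\qquad\kappa=c\gamma^2(h/\gamma^2)^2.$$
Initially $\psi\le Ch/\gamma^2$, so its expectation remains at most $Ch/\gamma^2$. At distance at most $\gamma^3$ we have $\psi\ge b_2h/\gamma^3$. That event thus has probability $O(\gamma)$.

(b) If $p\le2$, then $Nh^{p+2}\to0$. By (3), each trajectory moves by $o(1)$ in probability, and the claim follows.

If $p\ge3$, take $\beta=p-2-\min(\delta,1)/2$ and $\psi=\min\{1,(r/R)^{-\beta}\}$. Lemma 4(a) gives $\mathcal L\psi\le\gamma^{-C}h^{\beta+2}$ for all $r$. The final expectation of $\psi$ is at most
$$C(h/\gamma^2)^\beta+N\gamma^{-C}h^{p+\beta+2}\to0.$$
Since $\psi=1$ for $r\le1$, the claim follows. ∎

### Lemma 6

*Let $f$ be flat-topped. With probability tending to one, every standard mean-shift trajectory started in $\{|x|\le3/4\}$ stays within $\sqrt h$ of its starting point.*

**Proof of Lemma 6.** Put
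$$L=\log n,\qquad\sigma=(nh^p)^{-1/2},\qquad Z(x)=P_xv/\sigma,\qquad\nu=\max(h^{1/5},\sigma^{1/(2p)}).$$
Bernstein's inequality on a grid shows that, with probability tending to one, the following hold on $\{|x|\le7/8\}$: the oscillation of $\hat f$ is at most $\sigma L$, $|Z|\le L$, and $\|DZ\|\le L/h$. Mean-shift steps there have length $O(h\sigma L)$. Convexity of $K$ gives, for a step $x\to x^+$,
$$\hat f(x^+)-\hat f(x)\ge|P_xv|\,|x^+-x|/h.\tag{7}$$

*First, with probability tending to one, no arc in $\{|x|\le4/5\}$ of diameter at least $hL^2$ has $|Z|\le2\nu$ throughout.* Let $\tilde Z$ be $Z$ with $v$ cut off at $|u|=L$, so that $|\tilde Z-Z|\le\nu$. Call $g\in h\mathbb Z^p$ *flat* if $\{|\tilde Z|\le4\nu\}$ fills volume at least $ch^p(\nu/L)^{p-1}$ of the ball of radius $(p+2)h$ around $g$.

Every lattice point within $ph$ of such an arc is flat. Indeed, its ball contains at least $cL/\nu$ disjoint balls of radius $h\nu/L$ centered on the arc. For any fixed $J$, the arc thus produces $J$ flat points with mutual distances between $3hL$ and $hL^2$.

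Make the sample size Poisson with mean $n$. Returning to size $n$ multiplies probabilities by at most $C\sqrt n$. The $J$ flatness events are now independent.

The multivariate Berry–Esseen theorem bounds the error of normal approximation on convex sets by a constant times the sum of the standardized third moments (Bentkus 2003). Write $\tilde Z(x)$ as a sum of $n$ i.i.d. compound Poisson terms. Its covariance has a nonsingular limit, and the sum of third moments is $O(\sigma)$. Hence $P(|\tilde Z(x)|\le4\nu)\le C\nu^p$. By Markov's inequality, a point is flat with probability at most $C\nu L^{p-1}\le\sqrt\nu$. The probability of such an arc is at most $C\sqrt n\,h^{-p}L^{2pJ}\nu^{J/2}+o(1)$, which vanishes for large $J$.

Now suppose that a trajectory reaches distance $\sqrt h$. Its polygonal path contains at least $\lfloor h^{-1/2}L^{-2}\rfloor$ successive arcs of diameter at least $hL^2$. Each has a point where $|Z|>2\nu$. Each therefore contains complete steps of total length at least $h\nu/(2L)$ on which $|Z|\ge\nu$.

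By (7), $\hat f$ gains at least $\sigma\nu^2/(2L)$ on each arc. There can be at most $2L^2/\nu^2\le2L^2h^{-2/5}$ arcs, a contradiction. ∎

### Proof of Theorem 3

Each component formed in Step 3 has diameter at most $1/n$. By Lemma 1, mean-shift steps are $o(1)$ on $\{f\ge t\}$, and $\hat f$ converges uniformly there to a constant multiple of $f$. By (7), Step 4 can therefore lower $f$ by only $o(1)$ from a start in such a set.

(a) Choose compact subsets of finitely many modal regions, with total probability arbitrarily close to one. By Theorem 1, the observations in each subset fall in one group. End points from different subsets lie in compact subsets of disjoint leaves. The preceding remarks show that neither Step 3 nor Step 4 merges them. The law of large numbers completes the proof.

(b) The density has one modal region, so it suffices to show that a positive proportion of pairs is separated in expectation. Take two observations in $\{|x|\le1/4\}$, and put $t=f(0)/2$. With probability tending to one, their trajectories stay in $\{f\ge t\}$ and end more than $\gamma^3$ apart. This is clear if $N=0$, and follows from Lemma 2(a) and Theorem 2(a) otherwise.

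We claim that the first end point lies in $\{|x|\le1/2\}$ with probability at least $c$. For $s\in[0,1]$, put
$$\chi(s,x)=e^{bs}g^4,\qquad g=(\rho(s)-|x|^2)_+.$$
Here $\rho$ decreases linearly to $\rho(1)=1/4$, and $\rho(0)$ is so large that $\chi(0,\cdot)\ge1$ on $\{f\ge t\}$. Both $f$ and $\chi$ are radially nonincreasing, so $\nabla f\cdot\nabla\chi\ge0$. On $\{f\ge t\}$,
$$(\partial_s+\theta^{-1}\mathcal D)\chi\ge e^{bs}g^2(bg^2-Cg+48t|x|^2).$$
This is nonnegative for a large constant $b$, since either $|x|^2\ge1/8$ or $g\ge1/8$.

Let $N_1=\lceil1/(\eta\theta)\rceil$. Over the last $\min(N,N_1)$ iterations, let $s$ advance by $1/N_1$ per iteration and end at 1. By (4), the expectation of $\chi$ falls by at most $o(1)$ in total. Its initial value is at least $c$. Since $\chi(1,\cdot)$ is bounded and supported in $\{|x|\le1/2\}$, the claim follows.

On this event, Lemma 6 shows that Step 4 moves the first group by at most $\sqrt h$. If the second group starts in $\{|x|\le3/4\}$, it also moves by at most $\sqrt h$. Otherwise it can enter that ball only within $o(1)$ of the boundary, and it then moves by at most $\sqrt h$. In either case the groups remain more than $\gamma^3/2$ apart and are not merged. ∎

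## REFERENCES

Arias-Castro E, Mason D, Pelletier B. On the estimation of the gradient lines of a density and the consistency of the mean-shift algorithm. Journal of Machine Learning Research. 2016; 17(43):1–28.

Arias-Castro E, Qiao W. Clustering by hill-climbing: consistency results. 2022. arXiv:2202.09023.

Azizyan M, Chen Y-C, Singh A, Wasserman L. Risk bounds for mode clustering. 2015. arXiv:1505.00482.

Baxendale P, Harris TE. Isotropic stochastic flows. Annals of Probability. 1986; 14:1155–1179.

Baxendale P, Stroock DW. Large deviations and stochastic flows of diffeomorphisms. Probability Theory and Related Fields. 1988; 80:169–215.

Bentkus V. On the dependence of the Berry–Esseen bound on dimension. Journal of Statistical Planning and Inference. 2003; 113:385–402.

Brewer KRW, Early LJ, Joyce SF. Selecting several samples from a single population. Australian Journal of Statistics. 1972; 14:231–239.

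Comaniciu D, Meer P. Mean shift: a robust approach toward feature space analysis. IEEE Transactions on Pattern Analysis and Machine Intelligence. 2002; 24:603–619.

Doeblin W, Fortet R. Sur des chaînes à liaisons complètes. Bulletin de la Société Mathématique de France. 1937; 65:132–148.

Flandoli F, Gess B, Scheutzow M. Synchronization by noise. Probability Theory and Related Fields. 2017; 168:511–556.

Freedman DA. On tail probabilities for martingales. Annals of Probability. 1975; 3:100–118.

Fukunaga K, Hostetler LD. The estimation of the gradient of a density function, with applications in pattern recognition. IEEE Transactions on Information Theory. 1975; 21:32–40.

Gilbarg D, Trudinger NS. Elliptic Partial Differential Equations of Second Order. Springer; Berlin: 2001.

Hartigan JA. Clustering Algorithms. Wiley; New York: 1975.

Holley RA, Kusuoka S, Stroock DW. Asymptotics of the spectral gap with applications to the theory of simulated annealing. Journal of Functional Analysis. 1989; 83:333–347.

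Hyrien O, Baran A. Fast nonparametric density-based clustering of large data sets using a stochastic approximation mean-shift algorithm. Journal of Computational and Graphical Statistics. 2016; 25:899–916.

Jiang H, Jang J, Kpotufe S. Quickshift++: provably good initializations for sample-based mean shift. ICML; 2018. arXiv:1805.07909.

Jiang H, Kpotufe S. Modal-set estimation with an application to clustering. AISTATS; 2017. arXiv:1606.04166.

Le Jan Y. On isotropic Brownian motions. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete. 1985; 70:609–620.

Trigano T, Sepulcre Y, Lapidot I. Doubly stochastic mean-shift clustering. 2026. arXiv:2602.15393.
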